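\documentclass[12pt]{article}
\usepackage{amsmath,amssymb}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newcommand{\eps}{\varepsilon}
\newcommand{\pf}{\noindent{\bf Proof} }
\newcommand{\done}{\hfill$\Box$\medskip}

\begin{document}

\begin{center}
{\bf\Large Approximating optimal values for skip-free Markov decision processes on infinite self-similar trees}
\end{center}
\begin{center}
Claude\\
Autonomous unpublished manuscript
\end{center}

\begin{quote}
We study the control of a last-come-first-served queue with unlimited capacity and finitely many job classes, in which transitions and rewards depend only on the job in service and the action. These skip-free models on infinite trees are also known as 1-exit recursive Markov decision processes. For rewards in $[0,1]$ and discount factor $\beta$, we compute the normalised optimal discounted reward to within $\eps$ in time polynomial in the size of the model description, $1/\eps$ and $\log(1/(1-\beta))$. For the maximal probability of reaching a target class, we prove that the loss from a finite horizon or capacity decays as a power, and we approximate this probability in time exponential in the description and polynomial in $1/\eps$. The algorithms return values, not policies.
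\end{quote}

\noindent{\small KEYWORDS: Markov decision processes, Skip-free models, Queueing, Linear programming, Approximation schemes}

\section{Introduction}

Markov decision processes (MDPs) for multi-class queues have short descriptions and very large state spaces. Collins (2013) showed that some of them are {\em skip-free on a tree}: the process can move towards the root only one level at a time. For finite trees he gave an exact algorithm, each iteration of which is one pass through the states. However, his motivating example, a pre-emptive queue with $K$ job classes and capacity $M$, has more than $K^M$ states. Without a capacity limit, as in the uncontrolled models of Yeung and Sengupta (1994), the tree is infinite. We ask whether the skip-free structure allows the work to depend on the description of the queue rather than on its number of states.

Previous work on the infinite models has appeared in computer science, where they are called 1-exit recursive MDPs or stateless pushdown MDPs. Two criteria are well understood: the probability of emptying the system (Etessami and Yannakakis 2015; Etessami, Stewart and Yannakakis 2020), and the undiscounted total of positive rewards (Etessami, Wojtczak and Yannakakis 2019). For both, an optimal action depends only on the job in service, so the optimality equations have one unknown number for each class.

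This fails for discounted rewards and for the probability of reaching a target, where the best action can depend on the whole queue. The discounted problem can be approximated by value iteration, but that needs a number of steps proportional to $1/(1-\beta)$, which can be exponential in the input length. For reachability, Br\'azdil et al.\ (2008, 2011) decide whether the target can be reached almost surely. An optimal policy need not exist, and Etessami, Stewart and Yannakakis (2018) record that even deciding whether the supremum equals one was open. We know of no published algorithm for approximating it. Termination values can be approximated for one-counter models (Br\'azdil et al.\ 2013), which have a phase variable but only one job class. With both phases and classes, approximation is undecidable (Etessami and Yannakakis 2015).

Our main result is a fully polynomial additive approximation scheme for the optimal discounted value, with $\beta$ given in binary (Theorem~\ref{th:disc}). We also prove a power law for the finite horizon error in maximal reachability probabilities (Theorem~\ref{th:rate}). With it, the same algorithm approximates those probabilities in exponential time (Theorem~\ref{th:reach}).

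The method rests on a change of variable. The optimality equations involve compositions of unknown functions, but they become linear when policies are indexed by the probability that a job is never cleared. We show that the resulting infinite linear program has a nearly optimal solution in a known space of polynomial dimension. Several ingredients have precedents. Promised quantities serve as state variables in Abreu, Pearce and Stacchetti (1990), and linear programming over a space of trial functions goes back to Schweitzer and Seidmann (1985). Smoothing by averaging perturbed supersolutions is due to Krylov (2000). Bending a value function to create slack is used for finite models by Asadi and Chatterjee (2026) and Asadi et al.\ (2026).

Section 2 describes the model and Section 3 the algorithm. Section 4 treats the two criteria. Sections 5 and 6 contain the two main proofs.

\section{The infinite tree model}

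There is a finite set of job classes. A state is a finite word of classes, whose first letter is the job in service. Each class $X$ has a finite set of actions. Action $a$ earns a reward $R_X(a)\in[0,1]$ and replaces the first letter by a random word, possibly empty, whose distribution depends only on $X$ and $a$ and has finite support. The process ends if the state becomes empty. Rewards and probabilities are rational and written in binary. The {\em size} $S$ of the model is the length of its description.

The parent of a state is obtained by deleting its first letter. A waiting job cannot be served until everything in front of it has been cleared, which is the skip-free property. We also allow the job in service to change class.

To illustrate, take the uniformised queue of Collins (2013). A service completion replaces $X$ by the empty word, and the arrival of a class $Y$ job replaces $X$ by $YX$. The idle server is a permanent last job. Batch arrivals give longer words. A capacity $M$, and costs that depend on the queue length, can be included by recording each job's position in its class, which gives $KM+1$ classes. Costs that depend on the classes of the waiting jobs are not part of our model.

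We work mainly with a {\em normal form}, in which the only payoff is $1$ for success. It has $n$ classes, each of one of the following kinds. We call $Y$ and $Z$ the children of $X$. The last column defines an operator $\Phi$ on families of functions $u=(u_X)$.
\begin{center}
\begin{tabular}{lll}
kind of $X$ & effect of one step & $(\Phi u)_X(z)$\\ \hline
departure & $X$ is deleted & $z$\\
success, failure & the process stops & $1$, $0$ respectively\\
choice & the controller replaces $X$ by $Y$ or $Z$ & $\max\{u_Y(z),u_Z(z)\}$\\
coin & a fair coin replaces $X$ by $Y$ or $Z$ & $(u_Y(z)+u_Z(z))/2$\\
sequence & $X$ is replaced by $YZ$ & $u_Y(u_Z(z))$
\end{tabular}
\end{center}

Start with a single job $X$. Write $V(X)$ for the supremum over policies of the probability of success, and $V_T(X)$ for that of success within $T$ steps. In the spirit of the revised first passage problems of Stidham and Weber (1989) and Collins (2013), we attach a payoff $z\in[0,2]$ to emptying the system and set
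\[
f_X(z)=\sup\{P(\text{success})+z\,P(\text{the system empties})\}.
\]
Thus $V(X)=f_X(0)$. Each $f_X$ is convex, nondecreasing and 1-Lipschitz, and maps each of $[0,1]$ and $[0,2]$ into itself.

\begin{lemma}\label{lem:oe}
(i) If the functions $u_X:[0,1]\to[0,1]$ satisfy $u\ge\Phi u-\lambda$ with $\lambda\ge0$, then $V_T(X)\le u_X(0)+\lambda T$.\\
(ii) The iterates $\Phi^j0$ increase to $f$, and $f=\Phi f$.
\end{lemma}

\pf Give the state $X_1\cdots X_m$ the score $u_{X_1}\circ\cdots\circ u_{X_m}(z)$, and give a stopped process its payoff. Under any policy, one step raises the expected score by at most $\lambda$. Scores are nonnegative, so $z=0$ gives (i).

The iterates are nondecreasing 1-Lipschitz functions and increase with $j$, so they converge uniformly to a fixed point $u$ of $\Phi$. The score argument on $[0,2]$, with $\lambda=0$ and $T\to\infty$, gives $f\le u$. Following nearly optimal policies for the children gives $f\ge\Phi f$, and hence $f\ge\Phi^j0$ for all $j$. \done

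\section{The approximation algorithm}

Under a fixed policy the expected payoff is a line $ke+(1-k)z$. Here $k$ is the probability that the system never empties and $e$ is the conditional probability of success given that event. Averaging or composing two such lines gives a line with parameters $K$ and $\pi e_1+(1-\pi)e_2$, where
\begin{equation}\label{eq:comb}
\begin{array}{lll}
K=(k_1+k_2)/2, & \pi=k_1/(2K) & \text{for a coin},\\
K=k_1+(1-k_1)k_2, & \pi=k_1/K & \text{for a sequence}.
\end{array}
\end{equation}
Since $K$ and $\pi$ do not involve $e_1$ or $e_2$, upper bounds on $e$ as a function of $k$ can be described by linear inequalities.

Fix an initial class $X_0$, a horizon $T\ge1$ and an accuracy $\eps\le1/2$ with $1/\eps$ an integer. Let $N\ge32$ be the least integer with $2N2^{-N}T\le\eps$, and put
\[
\sigma=2^{-N},\qquad \lambda=N\sigma,\qquad J=[\sigma,\tfrac12],\qquad k(x)=1-(1-x)^N.
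\]
For $x_1,x_2\in J$ put $k_i=k(x_i)$, define $K$ and $\pi$ by (\ref{eq:comb}), and let $p=k^{-1}(K)$ and $\bar p=\min\{p,1/2\}$. For a trial value $v$, we seek functions $W_X$ on $J$ satisfying, for all $x,x_1,x_2\in J$,
\begin{subequations}\label{eq:lp}
\begin{align}
&W_X(x)\ge W_Y(x)-\lambda,\quad W_X(x)\ge W_Z(x)-\lambda &&\text{choice},\label{eq:lpa}\\
&W_X(\bar p)\ge\pi W_Y(x_1)+(1-\pi)W_Z(x_2)-\lambda &&\text{coin, sequence},\label{eq:lpb}\\
&W_X(\sigma)\ge0 &&\text{departure},\\
&W_X(\tfrac12)\ge1 &&\text{success},\\
&W_X(\tfrac12)\ge0,\quad W_X(x)\le2 &&\text{every class},\\
&k(x)W_{X_0}(x)\le v.
\end{align}
\end{subequations}

\begin{lemma}\label{lem:sound}
If (\ref{eq:lp}) has a solution, then $v\ge V_T(X_0)-\eps$.
\end{lemma}

\pf Let $\bar u_X(z)=\sup_{x\in J}\{k(x)W_X(x)+(1-k(x))z\}$. This is nondecreasing, and nonnegative for $z\ge0$. We claim that $\bar u\ge\Phi\bar u-2\lambda$ on $[0,1]$. For classes without children this follows from $k(\sigma)\le\lambda$ and $k(1/2)=1-\sigma$. For a choice it follows from (\ref{eq:lpa}).

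For a coin or sequence, $(\Phi\bar u)_X(z)$ is the supremum of $Km+(1-K)z$, where $m=\pi W_Y(x_1)+(1-\pi)W_Z(x_2)\le2$. Replacing $K$ by $k(\bar p)$ lowers this by at most $2\sigma$, and then (\ref{eq:lpb}) proves the claim.

By monotonicity, $u=\min\{1,\bar u\}$ also satisfies $u\ge\Phi u-2\lambda$. Lemma~\ref{lem:oe} now gives $V_T(X_0)\le v+2\lambda T\le v+\eps$. \done

\noindent{\bf Approximation algorithm}

\noindent 1. \underline{Initialisation}:
Set $\tau=\eps/(3456nN^8)$ and $d_j=\sigma(1+\tau/4)^j$. On each piece $[d_j,d_{j+1})\cap J$, let $W_X$ be a polynomial of degree at most $3N$ in $y=2(x-d_j)/(\tau d_j)$, with unknown coefficients in $[-11/\sigma,11/\sigma]$. Set $v=\eps$.

\medskip
\noindent 2. \underline{Iteration}:
Apply the ellipsoid method to (\ref{eq:lp}), viewed as linear inequalities in the coefficients. Stop when a solution is found or when the ellipsoid has smaller volume than a cube of side $\sigma$.

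\medskip
\noindent 3. \underline{Termination}:
If a solution was found, return $v$. Otherwise increase $v$ by $\eps$ and repeat step 2.

\begin{theorem}\label{th:alg}
For a model in normal form with $n$ classes, the algorithm returns a number $v$ with
\[
V_T(X_0)-\eps\le v\le V(X_0)+3\eps .
\]
It can be implemented in a number of bit operations polynomial in $n$, $1/\eps$ and $\log T$.
\end{theorem}

\noindent{\bf Remarks}
(1) No stability or recurrence assumption is made.
(2) The polynomial has high degree, and we make no claim of practical efficiency.
(3) The algorithm does not construct a nearly optimal policy.

\section{Discounted and reachability models}

Each step of a general model can be simulated in normal form. The action is selected by a chain of binary choices, and the replacement word by a chain of two-way random decisions. To realise a probability $a/d$, we generate a $\lceil\log_2d\rceil$-bit number with fair coins, compare it digit by digit with $a$ and $d$, and start again if it is at least $d$. The word itself is built from sequence classes. This uses $S^{O(1)}$ classes. Each original step accounts for at least one normal step, and for $S^{O(1)}$ normal steps in expectation.

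\subsection{Discounted models}

For $0<\beta<1$, let $V^\beta(X)$ be the supremum of $(1-\beta)E\sum_{t\ge0}\beta^tR_t$, starting from the single job $X$, where $R_t$ is the reward at time $t$. Minimising costs in $[0,1]$ in a system with a permanent last job is the same problem, with rewards equal to one minus costs.

\begin{theorem}\label{th:disc}
For a model of size $S$ with rewards in $[0,1]$ and a rational discount factor $\beta$, the value $V^\beta(X)$ can be computed to within $\eps$ in time polynomial in $S$, $1/\eps$ and the binary length of $\beta$.
\end{theorem}

\pf After each action $a$ at class $X$, stop with probability $1-\beta$, and in that case declare success with probability $R_X(a)$. The probability of success is then the normalised discounted reward. Pass to normal form. Under every policy the expected number of steps is at most $P/(1-\beta)$, where $P$ is polynomial in the input length. Markov's inequality gives $V-V_T\le\eps$ for $T=\lceil P/((1-\beta)\eps)\rceil$. Apply Theorem~\ref{th:alg} and rescale $\eps$. \done

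\noindent{\bf Remark}
The dependence on $1/\eps$ cannot be improved to a polynomial in $\log(1/\eps)$ unless all \#P problems are solvable in polynomial time, even for $\beta=1/2$. Given positive integers $w_1,\ldots,w_m,b$, put $H=2^m(b+1+\sum w_i)$. For $i\le m$, replace $X_i$ by $X_{i+1}A_i$ or $X_{i+1}A_0$ with equal probability and no reward. Class $A_i$ earns $2^{m-i+1}w_i/H$ and departs, where $w_0=0$. Class $X_{m+1}$ either departs with no reward, or earns $b/H$ and becomes a permanent job with no reward. Then $V^\beta(X_1)=2^{-m-1}H^{-1}E\max\{b,U\}$, where $U$ is the sum of a uniformly random subset of the $w_i$. Raising the reward $b/H$ to $(b+1)/H$ and subtracting gives $P(U\le b)$, which counts knapsack solutions.

\subsection{Reachability models}

Now suppose the aim is to maximise the probability that a job from a given set of classes ever enters service. We make these success classes. Without discounting, the expected number of steps may be infinite, and a different bound on $V-V_T$ is needed.

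\begin{theorem}\label{th:rate}
There is an absolute constant $C$ such that, for every model in normal form with $n$ classes, every class $X$ and every $T\ge1$,
\[
0\le V(X)-V_T(X)\le4T^{-\alpha},\qquad \alpha=2^{-Cn^2}.
\]
\end{theorem}

After $T$ steps there are at most $T+1$ jobs. The same bound therefore holds for the finite tree with capacity $T+1$, in which overflow counts as failure. Taking $T=\lceil(4/\eps)^{1/\alpha}\rceil$ in Theorem~\ref{th:alg} gives the following.

\begin{theorem}\label{th:reach}
For a model of size $S$, the supremum probability of reaching a given set of classes can be computed to within $\eps$ in time $2^{S^{O(1)}}\eps^{-O(1)}$, where the implied constants are absolute.
\end{theorem}

\noindent{\bf Remark}
The exponent $\alpha$ must be exponentially small in $n$. Let $B_0$ be a coin between a departure and $X$. Let $B_i$ be the sequence $B_{i-1}B_{i-1}$ for $1\le i\le j$, and let $X$ be the sequence of $B_j$ and success. Here $n=j+4$, and success occurs exactly when $2^j$ consecutive tosses select the departure. So $V(X)=1$ and $V_T(X)\le T2^{-2^j}$, which forces $\alpha\le3/(2^j-1)$.

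\section{Proof of Theorem \ref{th:alg}}

We must show that the trial space contains a solution of (\ref{eq:lp}) when $v\ge V(X_0)+2\eps$. We start from the value functions $f_X$, perturb them to obtain a one-parameter family of approximate solutions, and average over the parameter.

Distances in $J$ are measured in the coordinate $s=\ln x$. Put
\[
\xi=\frac{dk}{ds}=Nx(1-x)^{N-1}=N\{(1-k)^{1-1/N}-(1-k)\},\qquad \eta=\xi/k .
\]
For $0<x\le1/2$ we have
\begin{equation}\label{eq:k}
\begin{gathered}
x\le k\le Nx,\qquad 1-Nx\le\eta\le1,\qquad
\frac{d\ln\xi}{ds}=\frac{d\xi}{dk}\in[2-N,1],\\
\frac{d^2\xi}{dk^2}=-\Bigl(1-\frac1N\Bigr)(1-k)^{-1-1/N}\le-\frac12,\qquad
\Bigl|\frac{d\eta}{dk}\Bigr|\le2N .
\end{gathered}
\end{equation}
For the last bound, use $\eta(k)=\int_0^1\xi'(tk)\,dt$ when $k\le1/2$, and $\eta'=(\xi'-\eta)/k$ when $k\ge1/2$.

The highest line of slope $1-k$ below $f_X$ on $[0,1]$ has intercept
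\[
C_X(k)=\min_{0\le z\le1}\{f_X(z)-(1-k)z\}.
\]
This function is concave and 1-Lipschitz, and $k-1\le C_X(k)\le\min\{k,V(X)\}$. Define $E_X(x)=C_X(k(x))/k(x)$ on $J$. It takes values in $I=[-1/\sigma,1]$, and $E_X(1/2)\ge-2\sigma$. It is identically $0$ for a departure and $1$ for success. Its superlevel sets are intervals, because $C_X(k)-ek$ is concave. Hence it is nondecreasing up to a maximiser, which we call its {\em peak}, and nondecreasing afterwards.

\begin{lemma}\label{lem:E}
(i) For a choice, $E_X\ge\max\{E_Y,E_Z\}$. For a coin or sequence,
\[
E_X(\bar p)\ge\pi E_Y(x_1)+(1-\pi)E_Z(x_2)-4\sigma .
\]
(ii) There is a set $\Sigma\subset I$ of at most $nN^2$ points with the following property, where $D(e)$ denotes the distance from $e$ to $\Sigma$. For every $X$, $x\in J$ and $r\in[0,1]$, some $\tilde x\in J$ within distance $r$ of $x$ has $E_X(\tilde x)\ge E_X(x)+rD(E_X(x))$.
\end{lemma}

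\pf (i) The first statement is immediate. For the second, put $m=\pi E_Y(x_1)+(1-\pi)E_Z(x_2)$. The average, or composition, of nondecreasing lines below $f_Y$ and $f_Z$ lies below $f_X$, so $C_X(K)\ge Km$. This suffices if $p\le1/2$. Otherwise $1-\sigma\le K\le1$ and $Km\ge-2$. The Lipschitz bound then gives
\[
C_X(1-\sigma)-(1-\sigma)m\ge(K-1+\sigma)(m-1)\ge-4\sigma(1-\sigma).
\]

(ii) For each $X$, mark its peak and the points of $J$ at which $Ns$ is an integer. Let $\Sigma$ consist of the values of each $E_X$ at its marked points. Let $x^*$ be the first marked point on the way from $x$ to the peak. It lies within distance $1/N$ of $x$, and $E_X(x^*)-E_X(x)\ge D(E_X(x))$. If it lies within distance $r$, take $\tilde x=x^*$.

Otherwise move distance $r$ towards $x^*$, and write $k(\tilde x)=(1-t)k(x)+tk(x^*)$. By (\ref{eq:k}), both $\xi$ and $k$ vary by a factor of at most $3$ between $x$ and $x^*$. In particular $t\ge rN/3$. Concavity of $C_X$ gives
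\[
E_X(\tilde x)-E_X(x)\ge t\,\frac{k(x^*)}{k(\tilde x)}\,\{E_X(x^*)-E_X(x)\}\ge\frac{rN}{9}D(E_X(x)),
\]
which suffices since $N\ge32$. \done

The next lemma is the reason for our choice of $k(x)$. If $x_1$ and $x_2$ move by at most $\delta$, then so does $p$. Moreover, the weight $\pi$ can change only when $p$ moves by less than the full amount.

\begin{lemma}\label{lem:wt}
Consider a coin or sequence. Let $x_i,x_i'\in J$ be within distance $\delta\le1/(4N)$ of each other for $i=1,2$, and use primes for quantities computed from $(x_1',x_2')$. Put $Q=\pi(1-\pi)$ and $r=\delta-|\ln(p/p')|$. Then
\[
r\ge0,\qquad|\pi-\pi'|\le4N\delta Q,\qquad(\pi-\pi')^2\le24N^4\delta rQ .
\]
\end{lemma}

\pf Move each $\ln x_i$ to $\ln x_i'$ in time $\delta$, at constant velocity $\theta_i\in[-1,1]$. Put $b_i=1-\theta_i\in[0,2]$, $P=\ln p$ and $\rho=\ln(\pi/(1-\pi))$. We show that at every point of the path
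\begin{equation}\label{eq:inf}
|\dot\rho|\le2N,\qquad\pi(1-\pi)\dot\rho^2\le12N^4(1-\dot P).
\end{equation}

For a coin, $\dot\rho=\eta_1\theta_1-\eta_2\theta_2$, so $|\dot\rho|\le2$. Regarding $\xi$ as a function of $k$, the bounds (\ref{eq:k}) give
\[
1-\dot P=\frac{2\xi(K)-\xi_1-\xi_2+\xi_1b_1+\xi_2b_2}{2\xi(K)}
\ge\frac{(k_1-k_2)^2/8+\xi_1b_1+\xi_2b_2}{2K}.
\]
Also $\dot\rho^2\le3\{(\eta_1-\eta_2)^2+(\eta_1b_1)^2+(\eta_2b_2)^2\}$. Since $\pi(1-\pi)$ is at most both $1/4$ and $k_i/(2K)$,
\[
\pi(1-\pi)(\eta_1-\eta_2)^2\le N^2(k_1-k_2)^2,\qquad
\pi(1-\pi)(\eta_ib_i)^2\le\xi_ib_i/K .
\]
Thus $\pi(1-\pi)\dot\rho^2\le48N^2(1-\dot P)$.

For a sequence, $p=x_1+x_2-x_1x_2$. Since $x_i\le\min\{p,1/2\}$,
\[
1-\dot P=\frac{x_1x_2+x_1(1-x_2)b_1+x_2(1-x_1)b_2}{p}\ge\frac{x_1x_2}{2p^2}(p+b_1+b_2).
\]
Here $\dot\rho=\{\eta_1+Nx_1/(1-x_1)\}\theta_1-\eta_2\theta_2$. By (\ref{eq:k}), $|\dot\rho|\le2N$ and
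\[
|\dot\rho|\le|\theta_1-\theta_2|+2Nx_1+Nx_2\le3N(p+b_1+b_2).
\]
Finally $\pi(1-\pi)\le k_1k_2/K^2\le N^2x_1x_2/p^2$. Multiplying the last three bounds proves (\ref{eq:inf}).

Reversing the velocities shows that (\ref{eq:inf}) also holds with $1-|\dot P|$ on the right. So $|\dot P|\le1$ and $0\le\int(1-|\dot P|)\le r$. The first bound in (\ref{eq:inf}) shows that $\pi(1-\pi)\le2Q$ along the path. Now integrate $\dot\pi=\pi(1-\pi)\dot\rho$, directly for the first estimate and with the Cauchy--Schwarz inequality for the second. \done

Put $\gamma=\eps/(4nN^3)$ and $\delta_0=\gamma/(108N^4)=8N\tau$. Define a concave function $h$ on $I$ by
\[
h''(e)=-\frac{\gamma}{D(e)+\sigma},\qquad h(0)=0,\qquad h(1)=1 .
\]
Then $\int_I|h''|\le2\gamma|\Sigma|\ln(1+\sigma^{-1}+\sigma^{-2})\le\eps$. Hence $|h'-1|\le\eps\le1/2$ and $h(e)\le e+\eps$ on $I$. For $0\le\delta\le\delta_0$ define
\[
W_X^\delta(x)=\max\{h(E_X(\tilde x)):\tilde x\in J,\ |\ln(\tilde x/x)|\le\delta\}.
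\]

\begin{lemma}\label{lem:fam}
For every $\delta\in[0,\delta_0]$, the functions $W^\delta$ satisfy (\ref{eq:lpa}) and (\ref{eq:lpb}) with $14\sigma$ in place of $\lambda$.
\end{lemma}

\pf Choices are covered by Lemma~\ref{lem:E}(i). To check (\ref{eq:lpb}) at $(x_1',x_2')$, let $x_1,x_2$ attain the maxima defining $W_Y^\delta(x_1')$ and $W_Z^\delta(x_2')$. Put
\[
e_1=E_Y(x_1),\quad e_2=E_Z(x_2),\quad m=\pi e_1+(1-\pi)e_2,\quad\Delta=|e_1-e_2|,\quad D=D(m),
\]
and take $r$ and $Q$ from Lemma~\ref{lem:wt}.

Every point within distance $r$ of $\bar p$ is within distance $\delta$ of $\bar p'$. The map $e\mapsto e+rD(e)$ is nondecreasing and 2-Lipschitz. So by Lemma~\ref{lem:E}, one such point has $E_X\ge m+rD-8\sigma$. It follows that
\[
W_X^\delta(\bar p')\ge h(m)+rD/2-12\sigma .
\]
Between $e_1$ and $e_2$ we have $h''\le-\gamma/(D+\Delta+\sigma)$. Therefore
\[
W_X^\delta(\bar p')-\pi'h(e_1)-(1-\pi')h(e_2)\ge G-\tfrac32|\pi-\pi'|\Delta-12\sigma,
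\]
where
\[
G=\frac{rD}{2}+\frac{\gamma Q\Delta^2}{2(D+\Delta+\sigma)} .
\]
If $\Delta<\sigma$, the right side is at least $-14\sigma$. If $D\ge\Delta+\sigma$, then
\[
G\ge\frac{rD}2+\frac{\gamma Q\Delta^2}{4D}\ge\Delta\sqrt{\gamma rQ/2}\ge\tfrac32|\pi-\pi'|\Delta
\]
by the last bound of Lemma~\ref{lem:wt}. In the remaining case $D+\Delta+\sigma\le4\Delta$, so $G\ge\gamma Q\Delta/8\ge6N\delta Q\Delta\ge\frac32|\pi-\pi'|\Delta$. \done

\begin{lemma}\label{lem:cube}
If $v\ge V(X_0)+2\eps$, the coefficient box contains a cube of side $\sigma$ on which every inequality in (\ref{eq:lp}) holds with slack at least $\sigma$.
\end{lemma}

\pf Fix $X$. Write $H(s)$ for $h\circ E_X$ in the coordinate $s$, and $s^*$ for the peak. Let $H^-$ and $H^+$ be the parts of $H$ to the left and right of $s^*$, each extended continuously to the real line by constants. In this coordinate,
\begin{equation}\label{eq:shift}
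W_X^\delta(s)=H^-(s+\delta)+H^+(s-\delta)-H(s^*).
\end{equation}
The right side is defined for all real $s$ and $\delta$, and has modulus at most $6/\sigma$.

Let $\delta$ be normally distributed with mean $\delta_0/2$ and standard deviation $\tau$. Let $\bar W_X$ be the expectation of (\ref{eq:shift}) conditional on $0\le\delta\le\delta_0$, and let $\tilde W_X$ be its unconditional expectation. By linearity, $\bar W$ satisfies the conclusion of Lemma~\ref{lem:fam}. The excluded event has probability at most $2\exp(-8N^2)$, so $|\tilde W_X-\bar W_X|\le\sigma$.

As a Gaussian convolution, $\tilde W_X$ is an entire function of $s$, with modulus at most $10/\sigma$ for $|\mathrm{Im}\,s|\le\tau$. For each piece it is therefore analytic in the local variable $y$ on $|y|\le1$, with the same bound. By Cauchy's estimates its Taylor coefficients have modulus at most $10/\sigma$. The piece lies in $0\le y\le1/2$, so the Taylor polynomial of degree $3N$ has error at most $\sigma$ there.

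Add $7\sigma$ to each of these polynomials, and take the cube of side $\sigma$ centred on the resulting coefficients. Every $W$ in the cube is within $3\sigma$ of $\bar W+7\sigma$. It satisfies (\ref{eq:lpa}) and (\ref{eq:lpb}) with $20\sigma\le\lambda-\sigma$ in place of $\lambda$. The next three lines of (\ref{eq:lp}) hold with slack $\sigma$, because $h\circ E_X\le\bar W_X\le1$ and $h(E_X(1/2))\ge-3\sigma$. Finally, $\eta\le1$ and $\sigma\le\eps/64$ give
\[
k(x)W_{X_0}(x)\le\exp(\delta_0)V(X_0)+\eps+10\sigma\le v-\sigma .
\]
\done

\noindent{\bf Proof of Theorem \ref{th:alg}}
We have $N=O(\log(T/\eps))$. There are $O(N/\tau)$ pieces, and so polynomially many coefficients.

For given rational coefficients and a given triple of pieces, a violation of (\ref{eq:lp}) is a system of polynomial conditions of degree $O(N)$ in at most three real variables, $x_1$, $x_2$ and $p$. In a fixed number of variables such a system can be decided in time polynomial in its degree and bit length. A solution, if there is one, can be approximated in time polynomial also in the number of digits (Basu, Pollack and Roy 2006).

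So in polynomial time we either verify (\ref{eq:lp}), or find a violated inequality and a rational approximation to it that is accurate to $\sigma/3$ on the coefficient box. The approximation separates the current point from every point of the box that has slack $\sigma$. The ellipsoid method (Gr\"otschel, Lov\'asz and Schrijver 1988) therefore completes step 2 in polynomial time, and it finds a solution whenever the cube of Lemma~\ref{lem:cube} exists. Thus the algorithm stops with $v\le V(X_0)+3\eps$. Lemma~\ref{lem:sound} gives the lower bound. \done

\section{Proof of Theorem \ref{th:rate}}

The notation of Sections 3 and 5 is no longer needed, and we reuse some letters. We compare the model with a {\em killed} version, in which the process fails with probability $\lambda$ before each step. Its value functions $u_X$ on $[0,2]$ are nondecreasing and 1-Lipschitz. As in Lemma~\ref{lem:oe}, they satisfy $u=(1-\lambda)\Phi u\ge\Phi u-2\lambda$.

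Let $q_X$ be the maximal probability of emptying the system in the original model. All slopes of $f_X$ are at most $q_X$. Estimates like those in the next lemma are known for branching processes (Etessami, Stewart and Yannakakis 2017; Br\'azdil et al.\ 2015). We prove the form we need.

\begin{lemma}\label{lem:br}
(i) If $q_X<1$, then $q_X\le1-12^{-n}$.\\
(ii) If $q_X=1$, then $u_X(z)\ge z-2^{O(n)}\lambda^{2^{-n}}$ on $[0,2]$.
\end{lemma}

\pf By Etessami and Yannakakis (2015), all the $q_X$ are attained by one policy that always selects the same child at each choice class. Fix it and discard the other children. Then $y=1-q$ is the greatest solution in $[0,1]^n$ of the monotone system $y=\Psi(y)$. Here $\Psi_X$ is $0$ for a departure, $1$ for success or failure, $y_Y$ for a choice, $(y_Y+y_Z)/2$ for a coin, and $y_Y+y_Z-y_Yy_Z$ for a sequence.

For a strongly connected component ${\cal C}$ of the parent--child graph, let $M$ be the matrix of the linear part of $\Psi$ on ${\cal C}$, and $\rho$ its Perron root. The matrix $2M$ is integral, with row sums at most $4$. Call ${\cal C}$ {\em quadratic} if it contains a sequence together with both its children.

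(i) A parent's $y$ is at least half its child's. Choose ${\cal C}$ reachable from $X$, with $y>0$ on ${\cal C}$ and $y=0$ below it. It suffices to show that $\bar y=\max_{\cal C}y\ge6^{-n}$. If ${\cal C}$ is not quadratic, then either it is a stopping class or $y=My$ on ${\cal C}$. In both cases $\bar y=1$, in the second by maximality. If ${\cal C}$ is quadratic, then $y\le My\le(1+\bar y)y$ and $y\ne My$, so $1<\rho\le1+\bar y$. Now $2\rho-2$ is a nonzero algebraic integer of degree at most $n$, whose conjugates have modulus at most $6$. Hence $2\rho-2\ge6^{1-n}$.

(ii) Now let $y$ denote the probabilities of not emptying in the killed model under the same policy, so $y\le\Psi(y)+\lambda$. Consider a component ${\cal C}$ with $q=1$, and suppose that $y\le\omega$ below it, where $\lambda\le\omega\le1$. On ${\cal C}$, the vector $r=My-y+3\omega$ is nonnegative, and it is at least $y_Yy_Z$ at a sequence with both children in ${\cal C}$.

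Either $\rho<1$, or $\rho=1$ and ${\cal C}$ is quadratic. Otherwise a small multiple of the Perron vector would be a nonzero subsolution for $\Psi$, contradicting $q=1$. If $\rho<1$, Cramer's rule gives $y\le n6^n\omega$. If $\rho=1$, the entries of the left Perron vector have ratios at most $2^n$. Pairing it with $r$ gives $r\le\omega':=3n2^n\omega$. So some coordinate of $y$ in ${\cal C}$ is at most $\sqrt{\omega'}$, and along each edge of ${\cal C}$ we have $y_{\rm child}\le2(y_{\rm parent}+\omega')$.

In both cases $y\le2^{O(n)}\sqrt\omega$ on ${\cal C}$. Induction over the components gives $y_X\le2^{O(n)}\lambda^{2^{-n}}$, and $u_X(z)\ge(1-y_X)z$. \done

Let $a_X\le1$ be the least fixed point of $f_X$. Since $f_X(z)-z$ is nonincreasing, $f_X(z)>z$ exactly when $z<a_X$.

\begin{lemma}\label{lem:gap}
On $[0,a_X]$, the function $f_X$ has Lipschitz constant at most $1-2^{-n}$.
\end{lemma}

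\pf Let ${\cal G}$ be a set of classes for which this holds with constant $1-\kappa$. Start with ${\cal G}=\emptyset$ and $\kappa=1$. We add one class at a time, at most halving $\kappa$. Let $A$ be the largest $a_X$ with $X\notin{\cal G}$. If $A=0$ there is nothing more to prove.

Some $X\notin{\cal G}$ with $a_X=A$ is a success class or has a child $U\in{\cal G}$ with $a_U\ge A$. If not, choose $z<A$ above all the $a_U$ that are less than $A$. Induction on $j$ then gives $(\Phi^j0)_X(z)\le z$ for all $X\notin{\cal G}$ with $a_X=A$, a contradiction.

For this $X$, the claim is clear for success and for a coin. For a choice, $f_X\ge f_U$ with equality at $A$. So the left derivative of $f_X$ at $A$ is at most $1-\kappa$, and convexity applies. For a sequence $YZ$, either we can take $U=Z$, or $U=Y$ and $f_Z$ maps $[0,A]$ into itself. Either way the constant is at most $1-\kappa$. \done

Fix $0<\eps\le1/2$, and define
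\[
\Theta=8n4^n,\qquad\nu_0=\eps^4,\qquad\nu_{i+1}=\nu_i^\Theta,\qquad\delta=\nu_{2n+1}.
\]
Choose $\lambda=\eps^{2^{O(n^2)}}$ so that $3\lambda\le\delta$ and the error in Lemma~\ref{lem:br}(ii) is at most $\delta/2$. For $\eps\le s\le2$ and $y,z\in[0,2]$, put
\[
g(y)=\min\{2,\ s+y+\eps y(4-y)/4\},\qquad g^-(z)=\min\{y:g(y)\ge z\},
\]
and let $w_X=g\circ u_X\circ g^-$.

The functions $w_X$ are nondecreasing and $3/2$-Lipschitz, with values in $[\eps,2]$. Since $g$ is concave, $g^-(g(y))\le y$ and $g(g^-(z))\ge z$, they satisfy $w\ge\Phi w-\delta$. They also satisfy three stronger bounds:
\begin{subequations}
\begin{align}
w_X&\ge\tfrac12(w_Y+w_Z)+\tfrac{\eps}{36}(w_Y-w_Z)^2-\delta&&\text{for a coin},\label{eq:wa}\\
w_X&\ge f_X+\eps-\delta&&\text{for success or failure},\label{eq:wb}\\
w_X(z)&\ge z-\tfrac34\delta&&\text{if }q_X=1.\label{eq:wc}
\end{align}
\end{subequations}
For (\ref{eq:wa}), truncate $u_Y$ and $u_Z$ at the point where $g$ reaches $2$, and use $g''=-\eps/2$ below that point.

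\begin{lemma}\label{lem:touch}
There is no $s\in[\eps,2]$ for which $\max_{X,z}\{f_X(z)-w_X(z)\}=\delta$.
\end{lemma}

\pf Suppose the maximum equals $\delta$ and is attained at $(X_0,z_0)$. Put $c=f_{X_0}(z_0)\ge\eps$.

{\em Choice of scale.} Call $X$ {\em $m$-close} if some $z$ has $w_X(z)\le c+m$ and $f_X(z)\ge c-m$. Call $X$ {\em $m$-wide} if $w_X(c-m)\le c+m$. Both sets of classes shrink as $m$ decreases. So there are consecutive scales $\nu=\nu_i$ and $\mu=\nu_{i+1}\ge\delta$ at which both sets are the same, and we call their members simply close and wide. By (\ref{eq:wb}), success and failure classes are not close. Put
\[
m_0=8\sqrt{\mu/\eps},\qquad B=3^{2^n},\qquad L=n\bigl(2+\lceil2^n\ln(4/\nu)\rceil\bigr).
\]
Since $\nu\le1/16$, we have $B^L\le\nu^{-3n4^n}$. Hence
\begin{equation}\label{eq:scale}
3m_0B^L\le\nu .
\end{equation}

{\em One step.} Suppose $X$ is close and $w_X(z)\le c+m$, with $m\ge m_0$. Then
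\begin{equation}\label{eq:step}
\begin{array}{ll}
w_Y(z),\ w_Z(z)\le c+3m&\text{for a choice or coin},\\
w_Y(w_Z(z)),\ w_Y(f_Z(z))\le c+3m&\text{for a sequence}.
\end{array}
\end{equation}
For a choice or sequence this follows from $w\ge\Phi w-\delta$, $f\le w+\delta$ and the Lipschitz bound. For a coin, let $z^*$ witness that $X$ is $\mu$-close. The mean of $w_Y(z^*)$ and $w_Z(z^*)$ is at least $c-2\mu$. By (\ref{eq:wa}), both numbers are within $7\sqrt{\mu/\eps}$ of $c$. This settles $z\le z^*$. For $z>z^*$ we get $w_Y(z)\le2(c+m+\delta)-w_Z(z^*)\le c+3m$, and likewise for $Z$.

Let ${\cal D}$ be the smallest set of classes that contains
\begin{itemize}
\item the departures;
\item every close and wide choice or coin with a child in ${\cal D}$;
\item every close and wide sequence with both children in ${\cal D}$.
\end{itemize}
If $X$ enters ${\cal D}$ in round $j\le n$, induction with (\ref{eq:step}) shows that $w_X(z)\le c+m$ implies $z\le c+3^{2^j-1}m$. So for $X\in{\cal D}$ and $m\ge m_0$,
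\begin{equation}\label{eq:steep}
w_X(z)\le c+m\quad\Longrightarrow\quad z\le c+Bm/3 .
\end{equation}

{\em Paths.} A {\em position} is a pair $(X,z)$ with $X\notin{\cal D}$. It is {\em initial} if $w_X(z)\le c+3m_0$. When $X$ is close, we allow the following moves, provided the new class is outside ${\cal D}$:
\begin{itemize}
\item from a choice or coin, to $(Y,z)$ or $(Z,z)$;
\item from a sequence with $Y\in{\cal D}$, to $(Z,z)$;
\item from a sequence with $Y\notin{\cal D}$, to $(Y,f_Z(z))$.
\end{itemize}
Which moves are allowed depends only on the class. By (\ref{eq:step}) and (\ref{eq:steep}), a move turns a bound $w\le c+m$ into a bound $w\le c+Bm$. Let ${\cal R}$ be the set of positions reachable from initial ones.

We claim that for each $(X,z)\in{\cal R}$, some $(X,\tilde z)$ with $\tilde z\ge z-\nu/2$ is reachable in at most $L$ moves. Take a shortest path to a position $(X,z')$ with $z'\ge z$. If it has more than $n$ moves, a class repeats among its last $n+1$ positions, first as $(U,y)$ and then as $(U,y')$. We have $y'>y$, since otherwise the cycle could be deleted.

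Some $f_Z$ on this cycle therefore strictly increases its argument. By Lemma~\ref{lem:gap}, the map around the cycle has Lipschitz constant at most $1-2^{-n}$ on $[0,y]$, and it sends $y$ above $y$. Go from the same initial position to class $U$ in at most $n$ moves, and traverse the cycle $\lceil2^n\ln(4/\nu)\rceil$ times. The second coordinate is then at least $y-\nu/2$. Following the original path from $(U,y)$ proves the claim.

By (\ref{eq:scale}), $w_X(\tilde z)\le c+\nu$. Put $c'=c-\nu/2$. The definitions of close and wide at scale $\nu$ now show that, for $(X,z)\in{\cal R}$,
\begin{equation}\label{eq:leaf}
f_X(z)\le c'\ \text{ if $X$ is not close},\qquad z\le c'\ \text{ if $X$ is not wide}.
\end{equation}

{\em An upper bound on $f$.} We show by induction on $j$ that $f^j=\Phi^j0$ satisfies
\begin{equation}\label{eq:trap}
f^j_X(c')\le c'\ \text{ for }X\in{\cal D},\qquad f^j_X(z)\le c'\ \text{ for }(X,z)\in{\cal R}.
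\end{equation}
First let $X\in{\cal D}$. The inductive step is immediate for a departure or sequence. A choice or coin in ${\cal D}$ is wide, so $w_X(c')\le c+\mu$. By (\ref{eq:step}), each child $U$ either lies in ${\cal D}$ or has $(U,c')$ initial, and the step follows.

Next let $(X,z)\in{\cal R}$. By (\ref{eq:leaf}) we may assume that $X$ is close. For a sequence with $Y\notin{\cal D}$, use $f_Y^j(f_Z^j(z))\le f_Y^j(f_Z(z))\le c'$. In the other cases it suffices to show $f^j_U(z)\le c'$ for both children $U$ of a choice or coin, or for $U=Z$ in a sequence with $Y\in{\cal D}$. If $U\notin{\cal D}$, then $(U,z)\in{\cal R}$. If $U\in{\cal D}$, then $X$ is not wide, since $X\notin{\cal D}$. So $z\le c'$ by (\ref{eq:leaf}), and $f^j_U(z)\le f^j_U(c')\le c'$. This proves (\ref{eq:trap}), and the same bounds hold for $f$.

{\em Conclusion.} We have $w_{X_0}(z_0)\le c$ and $f_{X_0}(z_0)>c'$. So $X_0\in{\cal D}$, as otherwise $(X_0,z_0)$ would be initial. Thus $f_{X_0}(c')\le c'$, which forces $z_0\ge c$. Also $z_0\le c+Bm_0$ by (\ref{eq:steep}). The slope of $f_{X_0}$ across $[c',z_0]$ is therefore at least
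\[
\frac{\nu/2}{\nu/2+Bm_0}>1-B^{1-L}\ge1-12^{-n}.
\]
Lemma~\ref{lem:br}(i) gives $q_{X_0}=1$. Then (\ref{eq:wc}) gives $w_{X_0}(z_0)\ge c-\frac34\delta$, contradicting $w_{X_0}(z_0)=c-\delta$. \done

\noindent{\bf Proof of Theorem \ref{th:rate}}
The maximum in Lemma~\ref{lem:touch} is continuous in $s$, and it is nonpositive at $s=2$. It is therefore less than $\delta$ at $s=\eps$. Taking $z=0$ gives
\[
V(X)\le g(u_X(0))+\delta\le u_X(0)+3\eps .
\]
Also $u_X(0)\le V_T(X)+(1-\lambda)^T\le V_T(X)+1/(\lambda T)$. So for a suitable absolute constant $C$, we have $V(X)-V_T(X)\le4\eps$ whenever $\eps\le1/2$ and $T\ge\eps^{-2^{Cn^2}}$. Take $\eps=T^{-\alpha}$. If this exceeds $1/2$, the stated bound is trivial. \done

\section*{References}
{\small\parindent=0pt\parskip=3pt

Abreu, D., Pearce, D. and Stacchetti, E. (1990). Toward a theory of discounted repeated games with imperfect monitoring. {\em Econometrica} 58.

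Asadi, A. and Chatterjee, K. (2026). The computational complexity of concurrent stochastic games: exact value and approximation. arXiv:2611.30447.

Asadi, A., Chatterjee, K., Ibsen-Jensen, R. and Totzke, P. (2026). Approximating the values of concurrent stochastic games in polynomial time. arXiv:2612.28612.

Basu, S., Pollack, R. and Roy, M.-F. (2006). {\em Algorithms in Real Algebraic Geometry}, 2nd edn. Springer.

Br\'azdil, T., Bro\v zek, V., Forejt, V. and Ku\v cera, A. (2008). Reachability in recursive Markov decision processes. {\em Information and Computation} 206.

Br\'azdil, T., Bro\v zek, V., Ku\v cera, A. and Obdr\v z\'alek, J. (2011). Qualitative reachability in stochastic BPA games. {\em Information and Computation} 209.

Br\'azdil, T., Bro\v zek, V., Etessami, K. and Ku\v cera, A. (2013). Approximating the termination value of one-counter MDPs and stochastic games. {\em Information and Computation} 222.

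Br\'azdil, T., Kiefer, S., Ku\v cera, A. and Huta\v rov\'a Va\v rekov\'a, I. (2015). Runtime analysis of probabilistic programs with unbounded recursion. {\em Journal of Computer and System Sciences} 81.

Collins, E.J. (2013). Models and algorithms for skip-free Markov decision processes on trees. arXiv:1309.4291.

Etessami, K., Stewart, A. and Yannakakis, M. (2017). A polynomial time algorithm for computing extinction probabilities of multitype branching processes. {\em SIAM Journal on Computing} 46.

Etessami, K., Stewart, A. and Yannakakis, M. (2018). Greatest fixed points of probabilistic min/max polynomial equations, and reachability for branching Markov decision processes. {\em Information and Computation} 261.

Etessami, K., Stewart, A. and Yannakakis, M. (2020). Polynomial time algorithms for branching Markov decision processes and probabilistic min(max) polynomial Bellman equations. {\em Mathematics of Operations Research} 45.

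Etessami, K., Wojtczak, D. and Yannakakis, M. (2019). Recursive stochastic games with positive rewards. {\em Theoretical Computer Science} 777.

Etessami, K. and Yannakakis, M. (2015). Recursive Markov decision processes and recursive stochastic games. {\em Journal of the ACM} 62.

Gr\"otschel, M., Lov\'asz, L. and Schrijver, A. (1988). {\em Geometric Algorithms and Combinatorial Optimization}. Springer.

Krylov, N.V. (2000). On the rate of convergence of finite-difference approximations for Bellman's equations with variable coefficients. {\em Probability Theory and Related Fields} 117.

Schweitzer, P.J. and Seidmann, A. (1985). Generalized polynomial approximations in Markovian decision processes. {\em Journal of Mathematical Analysis and Applications} 110.

Stidham, S. and Weber, R.R. (1989). Monotonic and insensitive optimal policies for control of queues with undiscounted costs. {\em Operations Research} 37.

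Yeung, R.W. and Sengupta, B. (1994). Matrix product-form solutions for Markov chains with a tree structure. {\em Advances in Applied Probability} 26.

}

\medskip
\noindent{\bf Correction.} In Section 5, the sentence defining the peak should end ``and nonincreasing afterwards''. This is the property that is proved there and used in the proofs.

\end{document}
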